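# A Residual Gap at Roundoff Level for Arbitrary Short Recurrences in Krylov Space Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The attainable accuracy of a short-recurrence Krylov solver is limited by the gap between its recursive and true residuals. The usual bounds on this gap grow with the largest earlier iterate and, for three-term recurrences, with products of the recurrence coefficients. We show that both effects can be removed, for every real matrix and all coefficients. Any residual recurrence that holds at most $k$ vectors has a mathematically equivalent implementation, with no additional products with $A$ and with $O(k)$ stored vectors, whose gap after $n$ operations is $O(n\epsilon)(\|A\|\|x\|+\|b\|)$, where $x$ is the *current* iterate. Until one of them falls to roundoff level, the computed vectors still obey the given recurrence, with local errors at most $O(n)$ times the usual normwise bounds. Here $\epsilon$ is the accuracy of the basic operations, $n\epsilon$ is assumed small, the constants depend only on $k$, and overflow and underflow are excluded. The implementation needs an estimate of $\|A\|$, additional inner products and vector updates, and doubled precision for $O(k^2)$ scalars.

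If the products with $A$ have relative error $\delta$, then $m$ of them contribute $\delta\sqrt m\,\|A\|\|x\|$ to the bound, which is optimal in a black-box model. Convergence of the recursive residual is a separate matter. We prove it, and hence backward stability, for the second-order Richardson iteration under a pseudospectral condition.

**Keywords**

Linear system of equations, Krylov space method, short recurrence, residual gap, attainable accuracy, backward error, roundoff

## 1 Introduction

A Krylov space solver for $Ax=b$, with $A$ a real $N\times N$ matrix, seldom evaluates the residuals of its iterates. It updates residuals $r_n$ and iterates $x_n$ side by side. Typical are the three-term pair

$$r_{n+1}:=(Ar_n-\alpha_nr_n-\beta_{n-1}r_{n-1})/\gamma_n, \tag{1.1}$$

$$x_{n+1}:=-(r_n+\alpha_nx_n+\beta_{n-1}x_{n-1})/\gamma_n, \tag{1.2}$$

where $\beta_{-1}=0$ and $\alpha_n+\beta_{n-1}+\gamma_n=0$, and the two-term pair

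$$r_{n+1}:=r_n-\omega_nAp_n,\qquad x_{n+1}:=x_n+\omega_np_n. \tag{1.3}$$

In finite precision a *gap* $f_n\equiv b-Ax_n-r_n$ opens. If $r_n$ becomes negligible, the gap is what remains of the true residual.

Greenbaum [10] showed that for (1.3) the gap is a sum of local errors, governed by $\max_{j\le n}\|x_j\|$. One large intermediate iterate, a common event in BiCG and CGS, can therefore spoil all later ones. Gutknecht, Paige and Strakoš [11], see also [13], found that (1.1)–(1.2) has a second defect: the local errors are multiplied by products of the quotients $\beta_{j-1}/\gamma_j$. They bounded these products for CG and expected no similar bound for nonsymmetric matrices. They also argued that (1.1) is not to blame, and that the damage comes from computing the iterates by (1.2). Related amplification was later found in MINRES [19] and pipelined CG [5]. Conventional residual smoothing does not repair a gap [12].

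This raises the question whether any residual recurrence limits the accuracy by its nature. One would like an implementation with two properties.

**(A)** The gap is a modest multiple of the roundoff in evaluating $b-Ax_n$, whatever happened before step $n$.

**(B)** The computed residuals satisfy the given recurrence up to errors that are small relative to the terms of that recurrence.

Property (B) is the starting point of the finite precision convergence theory [16, 9, 20, 4]. Each property is easy to have alone. The usual implementations have (B). Explicitly computed residuals have (A), but they perturb the recurrence by about $\epsilon\|A\|\|x_n\|$, however small $r_n$ is.

Residual replacement [18, 22, 3] is a successful compromise. It accepts such perturbations at a few steps, selected by thresholds. The result closest to ours that we know is the cross-interactive smoothing of Aihara, Komeyama and Ishiwata [2], see also [1, Theorems 4.2 and 4.3]. For updates of the form (1.3) it replaces the largest iterate in Greenbaum's bound by the largest *smoothed* iterate and the current one, without extra products. That bound still depends on the history of the iteration, and it does not address (B).

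In this paper we obtain (A) and (B) together for every short recurrence, with no assumption on symmetry, conditioning or the size of the coefficients (Theorems 2 and 3). Both hold normwise, with a factor proportional to the number $n$ of operations, provided $n\epsilon$ is small. Property (B) holds until a vector of the recurrence has fallen to roundoff level. No extra products with $A$ are used and all long vectors are held in working precision. The price is $O(k^2N)$ work per operation for a recurrence with $k$ vectors, and doubled precision for a few small matrices. For (1.3), when the step is known before the product is formed, a much cheaper scheme suffices (Theorem 1). Theorem 5 gives a lower bound that matches our dependence on the errors in the products. Theorem 6 is a complete stability result for a stationary iteration.

Some ingredients have precedents. Multiplying a substitute vector by $A$ and recovering the wanted product occurs in Neumaier's strategy, see [18], and in [2]. Updating a small orthonormal basis together with its image under $A$ is familiar from LOBPCG [14, 8]. For a full orthonormal basis it is known that product errors act as one small perturbation of $A$ [17, 21], as in the analysis of GMRES [7]. These devices lead towards (A). What we add is the rule (5.2), which forms each new vector from its *shortest* representation in terms of the stored ones. It keeps local errors from being amplified and reconciles (A) with (B).

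## 2 Background: a common form for short recurrences

In exact arithmetic, every vector that takes part in a residual recurrence has the form

$$s=\sigma b-At. \tag{2.1}$$

We call $\sigma$ its *weight* and $t$ its *preimage*. A residual has weight 1, and its preimage is the iterate. More generally, if $\sigma\neq0$, then $s/\sigma$ is the residual of $t/\sigma$.

A *recurrence of width $k$* acts on a list $s_1,\dots,s_l$ that never has more than $k$ members. At the start the list contains only $b$, with weight 1 and preimage 0. There are three instructions.

* **Product.** Given any vector $y$, append $Ay$. Its weight is 0 and its preimage is $-y$.
* **Combination.** Given any scalars $a_j$, append $\sum a_js_j$. Its weight is $\sum a_j\sigma_j$ and its preimage is $\sum a_jt_j$.
* **Deletion.** Remove a member of the list.

The instructions arrive one at a time. They may depend in any way on what has been computed before.

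A step of (1.1) consists of a product, a combination and at most two deletions, and the width is 4. For (1.3) the width is 3. Direction vectors, shadow vectors and preconditioners stay outside the list and are handled as usual, since they only influence the choice of $y$ and $a_j$. Thus BiCG, CGS and BiCGStab are covered. For MINRES and QMR without look-ahead, the list holds the latest Lanczos vectors and the residual. An initial guess $x_0\ne0$ is introduced by one product and one combination.

The instructions prescribe only the vectors $s_j$. How the preimages are obtained is left to the implementation.

## 3 Local roundoff

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We exclude overflow and underflow, take $N\ge k$, and scale the problem so that

$$\|A\|\le1,\qquad\|b\|\le1 .$$

This requires an upper estimate of $\|A\|$, and backward errors are measured relative to it. Thus $x$ has backward error at most $\eta$ if $\|b-Ax\|\le\eta(1+\|x\|)$; see [15, Theorem 7.1].

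From now on all symbols denote computed quantities, unless they are defined with $\equiv$. For vectors of length $N$ we assume

$$\|\mathrm{fl}(Av)-Av\|\le\delta\|v\|, \tag{3.1}$$

$$\Big\|\mathrm{fl}\Big(\sum a_iv_i\Big)-\sum a_iv_i\Big\|\le\epsilon\sum|a_i|\,\|v_i\|, \tag{3.2}$$

$$|\mathrm{fl}(v^Tw)-v^Tw|\le\epsilon\|v\|\,\|w\|. \tag{3.3}$$

The sums in (3.2) have at most $2k+1$ terms, and the bound includes rounding the $a_i$ to working precision. We keep $\delta$ separate because the product is often the least accurate operation.

We also need to extend a nearly orthonormal basis. Given $y$, and $Q$ with fewer than $k$ columns and $\|Q^TQ-I\|\le1/2$, we assume that we can compute $q$ with

$$\|Q^Tq\|\le\epsilon,\qquad|q^Tq-1|\le\epsilon,\qquad\operatorname{dist}(y,\operatorname{range}[Q,q])\le\epsilon\|y\|. \tag{3.4}$$

The last column of the thin Householder factor of $[Q,y]$ will do, even if $y$ lies in the range of $Q$. By [15, Chapters 3 and 19], floating-point arithmetic satisfies (3.2)–(3.4) with $\epsilon$ equal to the unit roundoff times a polynomial of low degree in $k$ and $N$.

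The letter $c$ denotes constants that depend only on $k$ and may change from one occurrence to the next. No terms of higher order are neglected.

Matrices with at most $2k+1$ rows are processed in *doubled precision*, by which we mean a unit roundoff of at most $\epsilon^2$. This can be simulated in working precision [6]. We use the following facts about the Householder factorization of such a matrix $X$ [15, Lemma 19.3 and Theorem 19.4]. The computed triangular factor $R$ satisfies

$$X+\Delta X=V\begin{bmatrix}R\\0\end{bmatrix},\qquad\|\Delta Xe_j\|\le c\epsilon^2\|Xe_j\|, \tag{3.5}$$

with $V$ exactly orthogonal. Applying $V$ or $V^T$ to a vector $v$ by the stored reflectors causes an error of at most $c\epsilon^2\|v\|$.

## 4 Closing the gap for two-term updates (vector recursion)

We begin with a case that needs no matrices. Consider (1.3), and suppose that the update $u_n=\omega_np_n$ is known before it is multiplied by $A$. This is so in CGS. It can be arranged in BiCG, where the denominator of $\omega_n$ can be evaluated as $(A^T\tilde p_n)^Tp_n$ from the shadow direction $\tilde p_n$.

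Put $\chi_n\equiv1+\|x_n\|$ and $\lambda_n\equiv\|u_n\|/\chi_n$. Start with $r_0:=b-Ax_0$. In each step set $x_{n+1}:=x_n+u_n$ and use one of

$$r_{n+1}:=(1-\theta_n)r_n+\theta_nb-A(u_n+\theta_nx_n)\qquad\text{if }\lambda_n\le1/3, \tag{4.1}$$

$$r_{n+1}:=b-Ax_{n+1}\qquad\text{if }\lambda_n\ge1/4, \tag{4.2}$$

where $2\lambda_n\le\theta_n\le3\lambda_n$. The slack in these conditions allows for inexact norms. In exact arithmetic both formulas give $r_n-Au_n$. In finite precision, (4.1) removes a fraction $\theta_n$ of the gap, which exceeds the fraction by which the update can reduce $\chi_n$.

To make this precise, let $\bar\eta_n\equiv4\delta+15(n+1)\epsilon$. Assume $\bar\eta_n\le1/4$ and $\|f_n\|\le\bar\eta_n\chi_n$, and write $x_{n+1}=x_n+u_n+e^x$.

In (4.1) the argument of the product has an error of at most $4\epsilon\|u_n\|$. The product adds an error of at most $(4\delta+\epsilon)\|u_n\|$, and its result has norm at most $5\|u_n\|$. The final combination adds at most $\epsilon(\|r_n\|+8\|u_n\|)$. Hence

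$$r_{n+1}=r_n-Au_n+\theta_nf_n+e^r,\qquad\|e^r\|\le(4\delta+13\epsilon)\|u_n\|+\epsilon\|r_n\|, \tag{4.3}$$

and $f_{n+1}=(1-\theta_n)f_n-Ae^x-e^r$. We have $\|u_n\|\le\chi_n/3$, $\|r_n\|\le2\chi_n$ and $\|e^x\|\le\frac43\epsilon\chi_n$, so

$$\|f_{n+1}\|\le\bar\eta_n(\chi_n-2\|u_n\|)+4\delta\|u_n\|+\tfrac{23}3\epsilon\chi_n\le\bar\eta_n(\chi_n-\|u_n\|)+\tfrac{23}3\epsilon\chi_n .$$

Since $\chi_{n+1}\ge\chi_n-\|u_n\|-\frac43\epsilon\chi_n\ge\frac35\chi_n$, it follows that

$$\|f_{n+1}\|\le\bar\eta_n\chi_{n+1}+9\epsilon\chi_n\le\bar\eta_{n+1}\chi_{n+1}.$$

By (4.3), $r_{n+1}$ differs from $r_n-Au_n$ by at most $4\bar\eta_n\|u_n\|+\epsilon\|r_n\|$.

For (4.2) we get directly $\|f_{n+1}\|\le(\delta+2\epsilon)\chi_{n+1}$. The same estimate for $f_0$ starts the induction. In this case $\chi_n\le4\|u_n\|$, $\|e^x\|\le5\epsilon\|u_n\|$ and $\chi_{n+1}\le6\|u_n\|$. Therefore

$$\|r_{n+1}-(r_n-Au_n)\|=\|f_n-f_{n+1}-Ae^x\|\le(4\bar\eta_n+6\delta+17\epsilon)\|u_n\|\le6\bar\eta_n\|u_n\|.$$

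We have proved the following.

**Theorem 1.** *Assume (3.1) and (3.2), and let the updates $u_n$ be arbitrary. As long as $\bar\eta_n=4\delta+15(n+1)\epsilon\le1/4$, the scheme (4.1)–(4.2), which uses one product per step, satisfies*

$$\|b-Ax_n-r_n\|\le\bar\eta_n(1+\|x_n\|),\qquad\|r_{n+1}-(r_n-Au_n)\|\le6\bar\eta_n\|u_n\|+\epsilon\|r_n\|.$$

Here the errors of the products do not accumulate at all. If the vector updates are so accurate that $15(n+1)\epsilon\le\delta$, then (A) and (B) hold with absolute constants.

## 5 Closing the gap for all short recurrences (matrix analysis)

For (1.1) it is not enough to keep the gap of each vector small. Later steps may form a large multiple of $r_n-r_{n-1}$, so the gap of this difference must be small on its own scale. Since future coefficients are unknown, we control all linear combinations of the list at once.

### 5.1 Deriving the implementation

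Besides $S=[s_1,\dots,s_l]$ and the weights $\sigma_j$, we store

* a nearly orthonormal matrix $Q$ with at most $k$ columns, and a matrix $W\approx AQ$, both in working precision;
* a small matrix $H=[h_1,\dots,h_l]$ in doubled precision, such that $Qh_j$ represents the preimage of $s_j$;
* positive scales $d_1,\dots,d_l$.

Define $z_j\equiv\begin{bmatrix}\sigma_j\\h_j\end{bmatrix}$, $Z\equiv[z_1,\dots,z_l]$, $D\equiv\operatorname{diag}(d_j)$, and

$$B\equiv[b,\,-W],\qquad Y\equiv[B,\,-SD^{-1}],\qquad M\equiv\begin{bmatrix}Z\\D\end{bmatrix}. \tag{5.1}$$

In exact arithmetic (2.1) reads $S=BZ$, or $YM=0$. The columns of $M$ thus express the linear relations that ought to hold among the stored vectors.

A new vector with coordinates $z$ should equal $Bz=Y\begin{bmatrix}z\\0\end{bmatrix}$. In exact arithmetic we may add any element of the range of $M$ to this coefficient vector. We choose the shortest result. With $P$ the orthogonal projector onto the range of $M$, the rule is

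$$w:=(I-P)\begin{bmatrix}z\\0\end{bmatrix},\qquad s:=Yw. \tag{5.2}$$

The implementation starts with $S=[b]$, $\sigma_1=1$, $d_1$ within a factor 2 of $\|b\|+\epsilon$, and empty $Q$, $W$, $H$. It consists of the following procedures.

**Evaluation of $z$.** Compute $w$ in doubled precision from a Householder factorization of $M$: apply $V^T$, set the first $l$ entries to zero, and apply $V$. Compute $s$ in working precision as a combination of $b$ and the columns of $W$ and $S$. Choose $d$ within a factor 2 of $\|s\|+\epsilon\|z\|$. Append $s$, $z$ and $d$ to the stored data.

**Product with $y$.** Compute $q$ as in (3.4). Append $q$ to $Q$, $\mathrm{fl}(Aq)$ to $W$, and a zero row to $H$. With the enlarged $Q$ set $h:=-Q^Ty$, and evaluate $z=\begin{bmatrix}0\\h\end{bmatrix}$.

**Combination with coefficients $a_j$.** The instruction may declare as the new weight any $\sigma$ with

$$\Big|\sigma-\sum a_j\sigma_j\Big|\le\epsilon\sum|a_j\sigma_j|. \tag{5.3}$$

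This lets a residual keep the weight 1 when its coefficients are rounded. Define

$$\kappa\equiv\frac{\sigma-\sum a_j\sigma_j}{\sum|a_j\sigma_j|},\qquad\tilde a_j\equiv a_j\big(1+\kappa\operatorname{sign}(a_j\sigma_j)\big), \tag{5.4}$$

with $\kappa\equiv0$ if the denominator vanishes. Then $|\tilde a_j-a_j|\le\epsilon|a_j|$ and $\sum\tilde a_j\sigma_j=\sigma$. Compute $\tilde a$ and $h:=H\tilde a$ in doubled precision, and evaluate $z=\begin{bmatrix}\sigma\\h\end{bmatrix}$.

**Deletion.** Remove $s_j$, $z_j$ and $d_j$. If $Q$ now has more columns than $S$, compute a thin Householder factorization $H=UH_+$ in doubled precision. Replace $Q,W,H$ by $\mathrm{fl}(QU),\mathrm{fl}(WU),H_+$. We call this a *compression*.

**Output.** When the preimage of $s_j$ is wanted, return $t_j:=\mathrm{fl}(Qh_j)$.

If $y=0$ or $z=0$, the new vector and its preimage are zero. Such a vector need not be stored, and we disregard it.

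In exact arithmetic $YP=0$ for any positive scales, so the procedures reproduce the vectors and preimages of Section 2. Each product instruction uses one product with $A$, and the other instructions use none. An instruction costs $O(k^2N)$ further operations in working precision and $O(k^3)$ in doubled precision. The storage is $O(k)$ vectors.

### 5.2 Propagation of the local errors

We follow three quantities:

$$\zeta\equiv\|Q^TQ-I\|,\qquad\varphi\equiv\|W-AQ\|_F,\qquad\xi\equiv\max_{g\ne0}\frac{\|(BZ-S)g\|}{\|Mg\|}=\|YP\|. \tag{5.5}$$

All three vanish at the start. In this subsection we assume that $\epsilon$ is below a threshold depending on $k$, and that

$$\zeta,\varphi,\xi\le\tfrac12,\qquad\tfrac14d_j\le\|s_j\|+\epsilon\|z_j\|\le4d_j. \tag{5.6}$$

These assumptions are verified by induction in Section 5.3. A subscript $+$ marks values after an operation.

From (5.6) we have $\|Q\|,\|W\|\le2$ and $\|Y\|\le c$. We also have $\|Me_j\|\le5d_j/\epsilon$. Consequently, for any matrix $E$,

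$$\|Ee_j\|\le c\epsilon^2\|Me_j\|\ \text{ for all }j\quad\Longrightarrow\quad\|Eg\|\le c\epsilon\|Dg\|\ \text{ for all }g. \tag{5.7}$$

This implication is the reason for using doubled precision.

*Extending the basis.* The new row of $H$ is zero, so $BZ$ and $\|Mg\|$ do not change. By (3.1) and (3.4),

$$\xi_+=\xi,\qquad\zeta_+\le\zeta+2\epsilon,\qquad\varphi_+^2\le\varphi^2+(1+\epsilon)\delta^2. \tag{5.8}$$

*Evaluation.* Here $\zeta$ and $\varphi$ do not change. By (3.5) and (5.7), the computed factorization is exact for a matrix $M+\Delta M$ with

$$\|\Delta Mg\|\le c\epsilon\|Dg\|\le c\epsilon\|Mg\|\quad\text{for all }g. \tag{5.9}$$

In particular $M+\Delta M$ has full column rank. Let $\tilde P$ be the orthogonal projector onto its range. We have $\|Y(M+\Delta M)g\|\le(\xi+c\epsilon)\|Mg\|$ and $\|(M+\Delta M)g\|\ge(1-c\epsilon)\|Mg\|$, and therefore

$$\|Y\tilde P\|\le\xi+c\epsilon. \tag{5.10}$$

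The computed $w$ differs by at most $c\epsilon^2\|z\|$ from $\tilde w\equiv(I-\tilde P)\begin{bmatrix}z\\0\end{bmatrix}$. The columns of $Y$ have norm at most 4, so (3.2) gives

$$s=Y\tilde w+e,\qquad\|e\|\le c\epsilon\,(\|\tilde w\|+\epsilon\|z\|). \tag{5.11}$$

Now take any coefficients $g$ for the old vectors and $\tau$ for the new one, and put

$$v\equiv Mg+\tau\begin{bmatrix}z\\0\end{bmatrix}=\begin{bmatrix}Zg+\tau z\\Dg\end{bmatrix}.$$

In the quotient that defines $\xi_+$, the numerator is $\|Yv-\tau s\|$ and the denominator is $L\equiv(\|v\|^2+\tau^2d^2)^{1/2}$. Because $(I-\tilde P)(M+\Delta M)=0$,

$$(I-\tilde P)v=\tau\tilde w-(I-\tilde P)\Delta Mg. \tag{5.12}$$

By (5.9), $\|\Delta Mg\|\le c\epsilon\|Dg\|\le c\epsilon\|v\|$. Hence (5.12) shows that

$$|\tau|\,\|\tilde w\|\le(1+c\epsilon)\|v\|.$$

This is the purpose of the rule (5.2): however much cancellation occurs in $v$, it cannot make $v$ much shorter than $\tau\tilde w$. Since also $\epsilon\|z\|\le2d$, we get $|\tau|\,\|e\|\le c\epsilon L$ from (5.11). Finally, (5.11) and (5.12) give

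$$Yv-\tau s=Y\tilde Pv-Y(I-\tilde P)\Delta Mg-\tau e.$$

The first term is bounded by (5.10), and each of the other two by $c\epsilon L$. Thus, for every $z$,

$$\xi_+\le\xi+c\epsilon. \tag{5.13}$$

*Deletion and compression.* Removing a vector restricts the maximum in (5.5) to a subspace, which cannot increase $\xi$. In a compression, (3.2), (3.5) and (5.7) provide a matrix $U$ with exactly orthonormal columns such that

$$UH_+=H+\Delta H,\qquad Q_+=QU+E_Q,\qquad W_+=WU+E_W,$$

where $\|\Delta Hg\|\le c\epsilon\|Dg\|$ and $\|E_Q\|_F,\|E_W\|_F\le c\epsilon$. It follows that

$$W_+-AQ_+=(W-AQ)U+E_W-AE_Q,$$

$$B_+Z_+-S=(BZ-S)-W\Delta H-E_WH_+,$$

and that $Q_+^TQ_+-I$ differs from $U^T(Q^TQ-I)U$ by at most $c\epsilon$. Moreover $\|H_+g\|=\|(H+\Delta H)g\|$, so $\|Mg\|\le(1+c\epsilon)\|M_+g\|$. Both $\|Dg\|$ and $\|H_+g\|$ are at most $\|M_+g\|$. Hence

$$\zeta_+\le\zeta+c\epsilon,\qquad\varphi_+\le\varphi+c\epsilon,\qquad\xi_+\le\xi+c\epsilon. \tag{5.14}$$

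By (3.5), a compression changes each $\|z_j\|$ by a relative amount of at most $c\epsilon^2$. No other operation changes it.

### 5.3 The gap

Suppose that $n$ instructions have been executed, $m$ of them products. We add up (5.8), (5.13) and (5.14). For $\varphi$ we use that $\varphi\le a\sqrt m+a'$, with $a,a'\ge0$, implies $(\varphi^2+a^2)^{1/2}\le a\sqrt{m+1}+a'$. For $\delta\sqrt m\le1$ the result is

$$\zeta\le cn\epsilon,\qquad\xi\le cn\epsilon,\qquad\varphi\le\delta\sqrt m+cn\epsilon. \tag{5.15}$$

The constants here were derived from (5.6) alone. Assume now that $\delta\sqrt m+c_kn\epsilon\le1/4$, with $c_k$ sufficiently large compared with them. Then $\epsilon$ is below the required threshold, and (5.15) preserves the first part of (5.6) after each operation. Each $\|z_j\|$ stays within a factor 2 of its original value, while $s_j$ and $d_j$ never change. This preserves the second part of (5.6), and the induction is complete.

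By (5.11), $\|s_j\|\le c\|z_j\|$, and hence $\|Me_j\|\le c\|z_j\|$. Write

$$\sigma_jb-At_j-s_j=(BZ-S)e_j+(W-AQ)h_j+A(Qh_j-t_j).$$

The three terms are at most $c\xi\|z_j\|$, $\varphi\|h_j\|$ and $c\epsilon\|h_j\|$. Since $\|h_j\|\le(1+cn\epsilon)\|t_j\|$, we have proved property (A).

**Theorem 2.** *For each $k$ there is a constant $c_k$ with the following property. Let any recurrence of width $k$, with weights obeying (5.3), be executed as in Section 5.1 under the assumptions of Section 3. Suppose that $n$ instructions have been executed, $m$ of them products, and that*

$$\eta\equiv\delta\sqrt m+c_kn\epsilon\le1/4.$$

*Then every vector on the list satisfies*

$$\|\sigma_jb-At_j-s_j\|\le\eta\,\|t_j\|+c_kn\epsilon\,|\sigma_j|. \tag{5.16}$$

*In particular, a residual $r$ and its iterate $x$ satisfy $\|b-Ax-r\|\le\eta(1+\|x\|)$.*

The bound involves no earlier iterate, no coefficient of the recurrence, and no condition number.

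## 6 Reliability of the residual recurrence

The rule (5.2) does not carry out the operation that the instruction names. We now show that its result is nevertheless close to the result of that operation. We keep the assumptions of Theorem 2.

Consider first a product, and let $Q$ be the enlarged basis. By (3.4), $y=Qg+y'$ with $\|y'\|\le\epsilon\|y\|$ and $\|g\|\le c\|y\|$. Then

$$QQ^Ty-y=Q(Q^TQ-I)g+(QQ^T-I)y'.$$

Together with (3.3) and (5.15) this gives

$$\|Qh+y\|\le cn\epsilon\|y\|,\qquad\|z\|=\|h\|\le(1+cn\epsilon)\|y\|. \tag{6.1}$$

Since $Bz=-Wh$, equation (5.11) becomes

$$s-Ay=-A(Qh+y)-(W-AQ)h-Y\tilde P\begin{bmatrix}z\\0\end{bmatrix}+e.$$

By (5.10), (5.15) and (6.1), the right side is at most $(\delta\sqrt m+cn\epsilon)\|y\|$ in norm.

Next consider a combination. With the exact $\tilde a$ of (5.4), the computed coordinates are $z=Z\tilde a+\Delta z$, where

$$\|\Delta z\|\le c\epsilon^2\sum|a_j|\,\|z_j\|\le c\epsilon\|Da\|.$$

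In the same way $\epsilon\|z\|\le c\|Da\|$. Put $v_0\equiv\begin{bmatrix}0\\-D\tilde a\end{bmatrix}$, so that $Yv_0=S\tilde a$. Then

$$\begin{bmatrix}z\\0\end{bmatrix}=(M+\Delta M)\tilde a+v_0+v_1,\qquad v_1\equiv\begin{bmatrix}\Delta z\\0\end{bmatrix}-\Delta M\tilde a,$$

and $\|v_1\|\le c\epsilon\|Da\|$. It follows that $\tilde w=(I-\tilde P)(v_0+v_1)$. In particular $\|\tilde w\|\le c\|Da\|$, and so $\|e\|\le c\epsilon\|Da\|$ in (5.11). We obtain

$$s-Sa=S(\tilde a-a)-Y\tilde Pv_0+Y(I-\tilde P)v_1+e,$$

and therefore $\|s-Sa\|\le(\xi+c\epsilon)\|Da\|$. Inserting (5.6) and (5.15), and enlarging $c_k$ if necessary, we arrive at property (B).

**Theorem 3.** *Under the assumptions of Theorem 2, let $s$ be the vector created by the $n$th instruction and $t$ its computed preimage. For a product,*

$$\|s-Ay\|\le\eta\|y\|,\qquad\|t+y\|\le\eta\|y\|. \tag{6.2}$$

*For a combination,*

$$\Big\|s-\sum a_js_j\Big\|\le c_kn\epsilon\sum|a_j|\Big(\|s_j\|+\epsilon\big(|\sigma_j|+\|t_j\|\big)\Big). \tag{6.3}$$

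The term of order $\epsilon^2$ in (6.3) matters only if $\|s_j\|<\epsilon(|\sigma_j|+\|t_j\|)$ for some $j$. In that event (5.16) gives

$$\|\sigma_jb-At_j\|\le(\eta+\epsilon)(|\sigma_j|+\|t_j\|).$$

If $\sigma_j\ne0$, then $t_j/\sigma_j$ already solves the system with backward error $\eta+\epsilon$. If $\sigma_j=0$, then $A$ is within $\eta+\epsilon$ of a singular matrix.

Until this happens, the list behaves as in a conventional execution, with $\delta$ replaced by $\eta$ in (3.1) and $\epsilon$ replaced by $2c_kn\epsilon$ in (3.2). Any convergence result that uses only these normwise bounds remains valid with the new parameters.

We now specialize to (1.1). There (5.3), with $\sigma=1$, reads

$$|\alpha_n+\beta_{n-1}+\gamma_n|\le\epsilon(|\alpha_n|+|\beta_{n-1}|), \tag{6.4}$$

which is the kind of assumption made in [11]. Each step has one product and at most four instructions. By (6.2), the computed product $Ar_n$ and its preimage have norms at most $2\|r_n\|$. The norm of a preimage changes by at most a constant factor while it is stored. Theorems 2 and 3 therefore give the following.

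**Corollary 4.** *Let (1.1), with $r_0=b$, be executed as in Section 5.1, with any coefficients satisfying $\gamma_n\ne0$ and (6.4). Let $x_n$ be the preimage returned when $r_n$ is created. There is an absolute constant $c_*$ such that, with $\eta_n\equiv\delta\sqrt n+c_*n\epsilon$ and as long as $\eta_{n+1}\le1/4$,*

$$\|b-Ax_j-r_j\|\le\eta_j(1+\|x_j\|),\qquad j\le n+1. \tag{6.5}$$

*If moreover $\|r_j\|>\epsilon(1+\|x_j\|)$ for all $j\le n$, then*

$$\gamma_nr_{n+1}=Ar_n-\alpha_nr_n-\beta_{n-1}r_{n-1}+g_n,$$

$$\|g_n\|\le\eta_{n+1}\big((1+|\alpha_n|)\|r_n\|+|\beta_{n-1}|\,\|r_{n-1}\|\big). \tag{6.6}$$

This confirms, as far as the gap is concerned, the view taken in [11] that (1.1) has no weakness of its own. It does so also for nonsymmetric matrices, where the amplification factors of (1.1)–(1.2) may be arbitrarily large.

## 7 Comparison with other implementations

We ask what any procedure can achieve if it knows $A$ only through products obeying (3.1). We allow exact arithmetic and unlimited storage, and take $\|b\|=1$.

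The arguments rest on one observation. Suppose that each requested product $Aq$ is answered by $q/2$, and that these answers obey (3.1) for both matrices

$$A_\pm\equiv\tfrac12I\pm ba^T,\qquad\|a\|\le\tfrac12.$$

A deterministic procedure then returns the same pair $x,r$ in both cases. The two gaps differ by $2b\,a^Tx$, so

$$G\equiv\max_\pm\|b-A_\pm x-r\|\ge|a^Tx|. \tag{7.1}$$

First, this shows why the arguments of the products have to be changed. Suppose that a procedure multiplies only the given, linearly independent vectors $y_j$ and returns $x=\sum\omega_jy_j$. Choose $a$ in their span with $a^Ty_j=\delta\operatorname{sign}(\omega_j)\|y_j\|$. For small $\delta$ we have $\|a\|\le1/2$, and (7.1) gives

$$G\ge\delta\sum|\omega_j|\,\|y_j\|.$$

Extra precision in the vector updates therefore cannot by itself remove the effect of large intermediate iterates.

Second, let the procedure choose its arguments freely, with one product per product instruction. Let $N\ge2m$ and $m\delta\le\vartheta\le1/8$. We construct a recurrence

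$$r_0=b,\qquad r_j=r_{j-1}-\omega_jAy_j,\qquad j=1,\dots,m, \tag{7.2}$$

with orthonormal $y_j$ and $\omega_j=\pm1$. Denote by $q_j$ the argument chosen by the procedure in step $j$. Along with (7.2) we construct $a=\sum_{i\le j}a_iy_i$ such that after step $j$

$$|a^Tq_i|\le\delta\|q_i\|\ \text{ and }\ \omega_ia_i=|a_i|\quad(i\le j),\qquad\sum_{i\le j}|a_i|\ge j\delta. \tag{7.3}$$

In step $j$, take a unit vector $y_j$ orthogonal to all earlier $y_i$ and $q_i$. Issue the product instruction for $y_j$, and answer the request $q_j$ by $q_j/2$. There are two cases.

* If $q_j^Ty_j\ne0$, the values of $a_j$ for which $|a^Tq_j|\le\delta\|q_j\|$ form a closed interval of length at least $2\delta$. Choose one with $|a_j|\ge\delta$. The earlier conditions are unaffected.
* If $q_j^Ty_j=0$, replace $a$ by $j\delta y_j$, which is orthogonal to $q_1,\dots,q_j$.

Then issue the combination with $\omega_j=\operatorname{sign}a_j$. In both cases (7.3) holds.

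At the end, scale $a$ down so that $\sum|a_i|=m\delta$. Then $\|a\|\le m\delta$, all answers obey (3.1) for both $A_\pm$, and both matrices have condition number below 2. The vector $\bar x\equiv\sum\omega_jy_j$ satisfies $\|\bar x\|=\sqrt m$ and $a^T\bar x=m\delta$.

Suppose that $\|r-(b-A_\pm\bar x)\|\le\vartheta$ for both signs. Averaging over the signs gives $\|r-b+\bar x/2\|\le\vartheta$ and $\|r-b+x/2\|\le G$. Hence $\|x-\bar x\|\le2(\vartheta+G)$. By (7.1),

$$G\ge m\delta(1-2\vartheta-2G),\qquad\text{so}\qquad G\ge G_1\equiv m\delta(1-4\vartheta).$$

Since $\|x\|\le\sqrt m+2\vartheta+2G$ and $G_1\le\vartheta$,

$$G\ge\frac{G}{\sqrt m+2\vartheta+2G}\,\|x\|\ge\frac{G_1}{\sqrt m+4\vartheta}\,\|x\|\ge(1-8\vartheta)\,\delta\sqrt m\,\|x\|.$$

This proves the following.

**Theorem 5.** *Let $\|b\|=1$, $N\ge2m$ and $0<m\delta\le\vartheta\le1/8$. Consider a deterministic procedure that receives instructions one at a time and has access to $A$ only through one product (3.1) per product instruction. There are a matrix $A$ with $\|A\|\le1$ and condition number below 2, admissible product errors, and a recurrence (7.2), for which the returned pair $x,r$ satisfies*

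$$\|r-(b-A\bar x)\|>\vartheta\qquad\text{or}\qquad\|b-Ax-r\|\ge(1-8\vartheta)\,\delta\sqrt m\,\|x\|,$$

*where $\bar x=\sum\omega_jy_j$ is the exact iterate.*

The first alternative says that the procedure has failed to follow the recurrence. For fixed $m$ and $\vartheta$, bounds such as (6.2)–(6.3) exclude it when $\delta$ and $\epsilon$ are small. In this model the term $\delta\sqrt m$ of Theorem 2 is therefore optimal, including its constant.

The theorem concerns general recurrences, and particular ones may allow more. Theorem 1 is an example, since there the step length is known before the product is requested.

## 8 A particular case: the second-order Richardson iteration

We now combine (A) and (B) into a complete stability result. Take real constants with

$$\alpha+\beta+\gamma=0,\qquad\gamma\ne0,\qquad|\alpha|,|\beta|,|\gamma|\le1.$$

Use them in (1.1), except that the first step has $\alpha_0=\alpha+\beta$. This amounts to setting $r_{-1}=r_0=b$. Let $\psi(w)\equiv\gamma w+\alpha+\beta/w$. Suppose that, for some $\frac12\le\rho<1$ and $0<\mu\le1$,

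$$\|(\psi(w)I-A)^{-1}\|\le1/\mu\qquad\text{for all complex }w\text{ with }|w|\ge\rho. \tag{8.1}$$

When $|\beta|<|\gamma|\rho^2$, this says that the $\mu$-pseudospectrum of $A$ lies in an ellipse that excludes $\psi(1)=0$. For a strongly nonnormal matrix, $\mu$ may be tiny. Put

$$n_*\equiv\left\lceil\frac{\log(4/(\mu\epsilon))}{\log(1/\rho)}\right\rceil$$

and assume $\eta_{n_*}\le\mu/8$, with $\eta_n$ as in Corollary 4.

Suppose that $\|r_n\|>\epsilon(1+\|x_n\|)$ for all $n<n_*$. Then (6.6) gives

$$\|g_0\|\le2\eta_{n_*}\|r_0\|,\qquad\|g_n\|\le\eta_{n_*}(2\|r_n\|+\|r_{n-1}\|),\quad1\le n<n_*.$$

For the analysis, continue the recurrence with $g_n=0$ for $n\ge n_*$. For large $|w|$, the series $R(w)\equiv\sum_{n\ge0}r_nw^{-n}$ converges and satisfies

$$(\psi(w)I-A)R(w)=(\gamma w-\beta)b+\sum_{n<n_*}g_nw^{-n}.$$

By (8.1), $R$ extends analytically to a neighborhood of $|w|\ge\rho$, so its series converges on $|w|=\rho$. Write $\|r\|_\rho^2\equiv\sum_{n\ge0}\rho^{-2n}\|r_n\|^2$, which is thus finite, and define $\|g\|_\rho$ in the same way. Parseval's identity and the bounds on $g_n$ give

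$$\mu\|r\|_\rho\le2+\|g\|_\rho\le2+\eta_{n_*}(2+\rho^{-1})\|r\|_\rho\le2+\tfrac12\mu\|r\|_\rho.$$

Hence $\|r_{n_*}\|\le4\rho^{n_*}/\mu\le\epsilon$. With (6.5) we obtain the following.

**Theorem 6.** *Let the iteration above be executed as in Section 5.1. If (8.1) holds and $\eta_{n_*}\le\mu/8$, then $\|r_n\|\le\epsilon(1+\|x_n\|)$ for some $n\le n_*$. For this $n$,*

$$\|b-Ax_n\|\le\big(\delta\sqrt n+(c_*n+1)\epsilon\big)(1+\|x_n\|).$$

The resolvent bound $1/\mu$ enters the condition on the precision, but it affects the final backward error only through its logarithm.

For an example, let $J$ be the nilpotent shift of order $N\ge4$, with $Je_i=e_{i+1}$ for $i<N$. Take

$$A=(I-2J)/3,\qquad b=Ae_1,\qquad\alpha=-\gamma=1/3,\qquad\beta=0.$$

The exact iterates are $x_n=e_1-(2J)^ne_1$, so the step from $x_{N-1}$ to $x_N$ has length $2^{N-1}$. In the conventional implementation, a single admissible product error in this step leaves a permanent gap of $2^{N-1}\delta$, although the solution has norm 1.

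On the other hand, with $\rho=1-1/N$ and $|w|\ge\rho$,

$$\|(wI-2J)^{-1}\|\le\sum_{i<N}2^i\rho^{-i-1}\le4\cdot2^N.$$

Thus (8.1) holds with $\mu=2^{-N}/12$. Whenever $\eta_{n_*}\le2^{-N}/96$, Theorem 6 gives a backward error of $O(\delta\sqrt{n_*}+n_*\epsilon)$ with $n_*=O(N\log(1/\epsilon))$.

## 9 Conclusions

Neither large intermediate iterates nor the amplification of local errors by a recurrence need cause a large residual gap. Under the normwise model of Section 3, and for $n\epsilon$ and $\delta\sqrt m$ small, every recurrence of fixed width can be executed without extra products so that the gap is at most $(\delta\sqrt m+O(n\epsilon))(1+\|x\|)$ at the current iterate. Until roundoff level is reached, the recurrence itself is perturbed only by local errors of the usual form. Whenever the recursive residual becomes negligible, the iterate therefore has a backward error of this order.

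We have not shown that the recursive residual of a method such as BiCG converges. Breakdowns and delays remain possible, and our local error bounds exceed the conventional ones by a factor proportional to $n$. The general implementation also adds inner products, so it does not preserve the communication pattern of pipelined or Chebyshev methods. Its practical efficiency has not been tested here. Where the cheaper scheme (4.1)–(4.2) applies, it is the natural one to try first.
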